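# Graph Aggregation with Few Spoilers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The impossibility theorems of graph aggregation assume that every edge is decided independently. We ask what can be gained by relaxing this assumption. Call a rule *$K$-stable* if revising the agents' opinions about one vertex alters the collective graph at no more than $K$ vertices. Independent rules are 1-stable. Fix the number $n$ of agents, let there be $m$ vertices, and consider a unanimous, grounded, $K$-stable rule that accepts linear orders and returns transitive graphs. Our main theorem describes every such rule on almost all profiles of linear orders. Apart from $\eta m$ vertices and $(K\log m/\eta)^{O(n)}$ edges per remaining vertex, it decides each edge from its supporters and the positions of its endpoints on a scale of $O(K/\eta)$ grades. Consequently, the remaining vertices split into $(K\log m/\eta)^{O(n)}$ sets, each governed exactly by an oligarchy, or by a dictator if outputs are complete. We also show that the least $K$ permitting an anonymous, unanimous and grounded rule for linear orders lies between $\Omega(m^{1/3})$ and $O(\sqrt{m\log m})$.

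## 1 Introduction

Suppose several agents have each supplied a graph on the same $m$ vertices, and a rule has merged these graphs into one. The agents now change their minds about a single vertex. At how many other vertices does the collective graph change? When the graphs are rankings, an alternative that rearranges others in this way is called a *spoiler*. Spoilers matter wherever a few criteria are used to rank many items. In machine learning benchmarks, for instance, irrelevant models can reorder the leading ones (Zhang and Hardt, 2024).

Endriss and Grandi (2017) study rules that are *independent of irrelevant edges* (IIE), and hence have no spoilers. Generalising the theorem of Arrow (1963), they show that preserving properties such as transitivity forces these rules, if unanimous and grounded, to be oligarchic or dictatorial. They also observe that IIE is very demanding and takes no account of vertices, and they propose two vertex-based weakenings. Their impossibility theorems, however, need the full axiom. Since practical rules give up independence, one would like to know how much must be given up, and what is obtained in return.

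We measure the loss of independence in vertices. A rule is *$K$-stable* if a change at one vertex affects the output at no more than $K$ vertices. This places no limit on the information used to decide an edge, and the affected vertices may depend on the entire profile. One way to be stable is to cut each of the $n$ individual rankings into $k$ equal bands, or *grades*, and to decide each edge from its supporters and the grades of its endpoints. Such a rule is $nk$-stable.

Our main result, the *Grading Theorem*, is an approximate converse. It concerns unanimous and grounded rules for any property that includes the linear orders and consists of transitive or negatively transitive graphs. On almost every profile of linear orders, a $K$-stable rule agrees with a rule using $O(K/\eta)$ grades, apart from $\eta m$ vertices and $(K\log m/\eta)^{O(n)}$ edges per remaining vertex. For transitive outputs we deduce the *Patchwork Theorem*: the remaining vertices fall into $(K\log m/\eta)^{O(n)}$ sets, on each of which the output is exactly that of an oligarchy, or of a dictatorship if outputs are complete. Throughout, $n$ is fixed and $m$ is large, and these results are informative for $K$ up to a power of $m$ depending on $n$. We then show that an anonymous, unanimous and grounded rule for linear orders needs $K=\Omega(m^{1/3})$, and that $K=O(\sqrt{m\log m})$ can be achieved.

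The closest earlier results are the exact theorems of Arrow (1963), Weymark (1984), Dokow and Holzman (2010), and Endriss and Grandi (2017), all of which assume independence. The quantitative theorems of Kalai (2002) and Mossel (2012) keep independence and relax transitivity. Several weakenings of independence restrict the information on which a comparison may depend (Blau, 1971; Campbell and Kelly, 2000, 2007; see Gendler, 2024, on Maskin's condition). Baigent (1987) proves an impossibility for a qualitative condition on distances between profiles. Zhang and Hardt (2024) and Sana et al. (2025) define numerical measures of the failure of independence and evaluate them on data. Our distance between graphs is that of node privacy (Kasiviswanathan et al., 2013), and stability is akin to the sensitivity of graph algorithms (Varma and Yoshida, 2021). Grading as an escape from Arrow's Theorem is advocated by Balinski and Laraki (2007), whose grades are supplied by the voters. We know of no earlier structure theorem for rules with limited spoiler effects.

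Section 2 sets up the framework. Section 3 proves the Grading and Patchwork Theorems, and Section 4 treats anonymous rules. Section 5 discusses applications, and Section 6 concludes.

## 2 Stable Graph Aggregation

This section recalls the model of Endriss and Grandi and adds an axiom, a family of rules, and a meta-property.

### 2.1 Basic Notation and Terminology

Let $V$ be a set of $m\ge3$ vertices, named $0,\dots,m-1$, and let $\mathcal N=\{1,\dots,n\}$ be a set of $n\ge 2$ agents. A *graph* is a subset of $V\times V$, and a *property* is a set $P$ of graphs. A *rule for $P$* is a map $F:P^n\to P$, so collective rationality is built in. For a profile $\boldsymbol E=(E_1,\dots,E_n)$, let $N^{\boldsymbol E}_e$ be the coalition accepting the edge $e$.

A rule is *unanimous* if $F(\boldsymbol E)\supseteq\bigcap_iE_i$ and *grounded* if $F(\boldsymbol E)\subseteq\bigcup_iE_i$, for all profiles. It is *anonymous* if permuting the agents never changes the output. A graph $G$ is *complete* if any two distinct vertices are joined in some direction. It is *negatively transitive* if $xGy$ implies $xGz$ or $zGy$.

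Linear orders may be taken to be all reflexive or all strict. An edge $(u,w)$ means that $u$ is above $w$, and ranks run from 1 at the bottom to $m$ at the top.

As $\mathcal N$ is finite, a *filter* is the family of supersets of a nonempty coalition. Equivalently, it contains $\mathcal N$, omits $\emptyset$, and is closed under intersections and supersets. It is an *ultrafilter* if it contains each coalition or its complement, in which case its least member is a singleton.

### 2.2 The Stability Axiom

Two graphs *agree outside* $D\subseteq V$ if they induce the same graph on $V\setminus D$. Two profiles agree outside $D$ if each agent's two graphs do.

**Definition 1.** A rule is **$K$-stable** if, whenever two profiles agree outside $\{v\}$, their outputs agree outside some set $D\ni v$ with $|D|\le K$.

Every IIE rule is 1-stable, and every rule is $m$-stable.

**Example 1 (Borda count).** Rank the vertices by their sum of ranks, breaking ties by name. Let two agents have opposite orders, so that all vertices tie, and let consecutive names alternate between the two halves of these orders. If agent 1 moves her bottom vertex to the middle, the rest of her lower half loses a point. This reverses $m/2-O(1)$ disjoint pairs, so here $K\ge m/2-O(1)$.

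**Lemma 1.** *Let $F$ be a $K$-stable rule for a property containing all linear orders. If two profiles of linear orders agree outside $D_0$, their outputs agree outside some $D\supseteq D_0$ with $|D|\le K|D_0|$.*

*Proof.* Move the vertices of $D_0$ one at a time. In every order, put each in its target position relative to $V\setminus D_0$ and the vertices already moved. Apply stability at each step. ∎

### 2.3 Graded Rules

Fix an integer $k\ge1$. In a profile of linear orders, the *grade vector* $g(v)\in\{1,\dots,k\}^n$ has entries $g_i(v)=\lceil k\operatorname{rank}_i(v)/m\rceil$.

**Definition 2.** A **$k$-graded rule** $F^*$ maps profiles of linear orders to graphs. It is given by families $\mathcal W_{a,b}\subseteq2^{\mathcal N}$ of winning coalitions, one for each pair of grade vectors. For $u\ne w$,
$$(u,w)\in F^*(\boldsymbol E)\iff N^{\boldsymbol E}_{(u,w)}\in\mathcal W_{g(u),g(w)}.$$
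Loops are copied from the input.

The 1-graded rules are the IIE rules that treat all nonreflexive edges alike. An example for general $k$ is to rank by the sum of grades and let agent 1 break ties.

**Fact 2.** *Every $k$-graded rule is $nk$-stable.*

*Proof.* Moving one vertex in an order shifts an interval of other vertices by one rank. At most $k-1$ of them change grade. ∎

### 2.4 Ordinal Graph Properties

Our meta-property is a relative of the contagiousness of Endriss and Grandi.

**Definition 3.** A property $P$ is **ordinal** if it contains all linear orders and the following holds for every $G\in P$ and all distinct $x,y,z$. If $xGy$ and $yGz$, and at least one of $yGx$ and $zGy$ fails, then $xGz$.

**Fact 3.** *A property containing all linear orders is ordinal if each of its graphs is transitive or negatively transitive.*

*Proof.* The transitive case is immediate. Under negative transitivity, $xGy$ gives $xGz$ or $zGy$, and $yGz$ gives $yGx$ or $xGz$. ∎

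Examples include linear orders, weak orders, semiorders, interval orders, partial orders and preorders.

## 3 Impossibility Results

We represent a random profile by points in a cube. We first show that the presence of an edge is nearly determined by the positions of its endpoints. We then show that slightly deforming the cube changes little, because a rule sees only the order of the coordinates. Together, these facts prevent a stable rule from using the distance between two vertices, except through coarse grades.

### 3.1 Background: Random Profiles

Fix a positive Lipschitz probability density $f$ on $[0,1]^n$ with uniform marginals. Each vertex $v$ independently receives a *position* $X_v$ with density $f$, and agent $i$ ranks the vertices by their $i$th coordinates. We call the result a *random profile*. For $f\equiv1$ it is uniform over all profiles of linear orders. Other densities model correlated agents. Ties have probability zero and are ignored.

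A *box* is a product of intervals. Inequalities and absolute values of vectors are taken coordinatewise, and distances are in the maximum norm. Besides Chernoff bounds, we use three standard results. For the first two, see Boucheron et al. (2013). Let $Y$ be a bounded function of the positions, and obtain $Y^v$ by resampling $X_v$.

- *Efron–Stein inequality.* $\operatorname{Var}Y\le\frac12\sum_v\mathbb E(Y-Y^v)^2$.
- *McDiarmid's inequality.* If changing one position changes $Y$ by at most $d$, then $\Pr[Y\ge\mathbb EY+s]\le\exp(-2s^2/(md^2))$ for $s>0$.
- *Strong maximal inequality* (Jessen et al., 1935). Let $\rho\in L^2(\mathbb R^n)$ be nonnegative. The union of the boxes on which $\rho$ has average greater than $\kappa$ has volume $O(\kappa^{-2}\int\rho^2)$, with a constant depending only on $n$.

### 3.2 Edge Densities

Until Section 3.5, fix a unanimous, grounded, $K$-stable rule $F$ for an ordinal property $P$. Let $G$ be its output on a random profile.

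**Lemma 4 (Monotonicity Lemma).** *Let $u\ne w$ and $u'\ne w'$, with $X_{u'}\ge X_u$ and $X_{w'}\le X_w$. Then $uGw$ implies $u'Gw'$.*

*Proof.* We have $u'\ne w$, since otherwise no agent would accept $(u,w)$. If $u'\neq u$, unanimity and groundedness give $u'Gu$ but not $uGu'$. Hence $u'Gw$, as $P$ is ordinal. In the same way we may replace $w$ by $w'$. ∎

Let $\kappa>0$ be a sufficiently small constant depending on $n$ and $f$. Let $c_0$ be sufficiently large in terms of $n$, $f$ and $\kappa$. Until Section 3.5, constants hidden by $O$ and $\Theta$ depend only on $n$ and $f$, and not on $\kappa$ or $c_0$. For an integer $k$, put
$$\tau=1/k,\qquad\varepsilon=\kappa\tau,\qquad S=c_0k^{2n+2}(\log m)^n,$$
and assume that
$$k\ge\max(K,c_0)\qquad\text{and}\qquad m\ge(3k)^nS.\tag{1}$$

Consider points $x,y\in\mathbb R^n$ that differ in every coordinate. The *size* of the pair $(x,y)$ is $m\prod_i|x_i-y_i|$. Put $r=\varepsilon|x-y|$. The *boxes of the pair* are the disjoint boxes
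$$A=[x-r,x+r]\qquad\text{and}\qquad A'=[y-r,y+r],$$
each of volume $\omega=\prod_i2r_i$. Let $\theta(x,y)$ be the proportion of pairs $(u,w)$ with $X_u\in A$ and $X_w\in A'$ that are edges of $G$. If a box contains no vertex, let $\theta(x,y)=0$.

Put $p(x,y)=\mathbb E\,\theta(x,y)$. This function is continuous, because almost surely no vertex lies on the boundary of a given box.

A pair is *proper* if its size is at least $S/4$ and both its boxes lie in the unit cube. For a proper pair,
$$m\omega\ge(2\varepsilon)^nS/4\ge\tfrac14(2\kappa)^nc_0k^{n+2}\log m.\tag{2}$$
By Chernoff bounds, any given box in the cube whose volume satisfies (2) contains $\Theta(m\omega)$ vertices, except with probability $m^{-2}$.

**Lemma 5.** *Let $H,H'$ be graphs that agree outside $D$. Let $U,U',W,W'\subseteq V$ satisfy $U\setminus D=U'\setminus D$ and $W\setminus D=W'\setminus D$, with $U,W$ nonempty. The densities of $H$ on $U\times W$ and of $H'$ on $U'\times W'$ differ by at most*
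$$\frac{|D\cap(U\cup U')|}{|U|}+\frac{|D\cap(W\cup W')|}{|W|}.$$

*Proof.* If $U'$ or $W'$ is empty, the bound is at least 1. Otherwise, order $U\cup U'$ and $W\cup W'$ independently at random. The first elements of $U$ and $W$ form a uniform pair in $U\times W$, and likewise for $U'\times W'$. Unless the first element of $U\cup U'$ or of $W\cup W'$ lies in $D$, these two pairs coincide and avoid $D$. ∎

**Lemma 6 (Concentration Lemma).** *For every fixed $\delta$,*
$$\int\operatorname{Var}\theta(y+\delta,y)\,dy=O\!\left(\frac{K^2}{m\omega}\right),$$
*where the integral is over those $y$ for which $(y+\delta,y)$ is proper.*

*Proof.* Resample $X_v$. The two outputs agree outside a set $D_v\ni v$ of at most $K$ vertices. Let $d_v(y)$ count the members of $D_v$ that lie in a box of the pair before or after resampling. Then $d_v(y)\le K$ and $\int d_v(y)\,dy\le4K\omega$.

By Lemma 5, $\theta(y+\delta,y)$ changes by $O(d_v(y)/(m\omega))$, except with probability $2m^{-2}$. The expected squared change therefore has integral $O(K^2\omega/(m\omega)^2+m^{-2})$. Sum over $v$ and apply the Efron–Stein inequality. ∎

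### 3.3 Deformations and Calm Points

Let $T=[-\tau,\tau]^n$ and $\lambda=1+10\varepsilon$. A *deformation* is either a translation by a vector in $2T$, or one of the $2^n$ diagonal linear maps $\Lambda$ with diagonal entries in $\{\lambda,\lambda^{-1}\}$. A deformation $\psi$ preserves the order in each coordinate. It maps the boxes of $(x,y)$ onto those of $(\psi x,\psi y)$.

Since $f$ is Lipschitz, the laws of $\psi X_v$ and $X_v$ are at total variation distance $O(\tau)$. We can therefore couple $X$, vertex by vertex, with a sample $X'$ of the same law so that $\Pr[X'_v\ne\psi X_v]=O(\tau)$. The two profiles agree outside $D_0=\{v:X'_v\ne\psi X_v\}$. By Lemma 1, the outputs agree outside a set $D\supseteq D_0$ with $\mathbb E|D|=O(K\tau m)$.

Define a measure on $\mathbb R^n$ that records where the output is disturbed:
$$\mu_\psi(R)=\frac1m\,\mathbb E\big[\,|\{v\in D:X_v\in R\}|+|\{v\in D:X'_v\in\psi R\}|\,\big].$$
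It has density $O(1)$ and total mass $O(K\tau)$. For every proper pair, Lemma 5 gives
$$|p(\psi x,\psi y)-p(x,y)|=O\!\left(\kappa+\frac{\mu_\psi(A)+\mu_\psi(A')}{\omega}\right).\tag{3}$$
Here $\kappa$ absorbs the probability that $A$ or $A'$ contains too few vertices.

Let $\mu$ be the average of $\mu_\psi$ over translations by vectors in $2T$, plus the sum of the $2^n$ measures $\mu_\Lambda$. Call a point $z\in[10\tau,1-10\tau]^n$ *calm* if $\mu(R)\le\kappa\operatorname{vol}(R)$ for every box $R\ni z$. The measure $\mu$ also has density $O(1)$ and mass $O(K\tau)$. By the strong maximal inequality,
$$\Pr[X_v\text{ is not calm}]=O(K\tau/\kappa^2).\tag{4}$$

A pair is *regular* if its size is at least $S/2$ and each of its points is within $2\tau$ of a calm point. With $t$ uniform on $T$, put
$$\bar p(x,y)=\mathbb E_t\,p(x+t,y+t).$$
If $(x,y)$ is regular, all pairs in this average are proper.

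**Lemma 7 (Invariance Lemma).** *Let $(x,y)$ be regular. Then:*

1. *$\mathbb E_t|p(x+t,y+t)-\bar p(x,y)|=O(\kappa)$.*
2. *$\mathbb E_t|p(\Lambda(x+t),\Lambda(y+t))-p(x+t,y+t)|=O(\kappa)$ for each $\Lambda$.*
3. *If $[x-4r,x+4r]$ and $[y-4r,y+4r]$ both contain calm points, then $|p(x,y)-\bar p(x,y)|=O(\kappa)$.*

*Proof.* Fix $t\in T$ and let $t'$ be uniform on $T$. The density of $t'-t$ is at most $2^n$ times the uniform density on $2T$. Averaging (3) over translations by $t'-t$ yields
$$|p(x+t,y+t)-\bar p(x,y)|=O\!\left(\kappa+\frac{\mu(A+t)+\mu(A'+t)}{\omega}\right).$$
By (3), the integrand in part 2 obeys the same bound.

In part 3 we have $\mu(A),\mu(A')\le4^n\kappa\omega$, so it suffices to take $t=0$. For parts 1 and 2, Fubini's theorem gives
$$\mathbb E_t\,\mu(A+t)/\omega\le\mu(A+T)/(2\tau)^n\le2^n\kappa.$$
The last step holds because $A+T\subseteq x+2T$, which contains a calm point. The same applies to $A'$. ∎

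### 3.4 Winning Coalitions and Filters

The next lemma is the key step. If some edge runs between two boxes, monotonicity forces all edges between two slightly more favourable boxes. Yet by invariance, so small a move barely changes the density.

**Lemma 8 (Zero–One Lemma).** *For every regular pair, $\bar p(x,y)$ is within $O(\kappa)$ of 0 or 1.*

*Proof.* Write $\alpha=\bar p(x,y)$ and $\theta_t=\theta(x+t,y+t)$. By Lemma 6, (1) and (2),
$$\mathbb E_t\operatorname{Var}\theta_t=O(K^2k^n/(m\omega))=O(\kappa^2).$$
Together with Lemma 7(1), this gives $\mathbb E|\theta_t-\alpha|=O(\kappa)$, the expectation being over $t$ and $X$. Hence
$$\alpha\Pr[\theta_t=0]=O(\kappa).\tag{5}$$

Let $\Lambda$ have $i$th entry $\lambda$ if $x_i>y_i$, and $\lambda^{-1}$ otherwise. As $\varepsilon\le1/90$, we have $\Lambda(x-y)\ge x-y+9r$. Put
$$y^+=y-3r,\qquad x^+=y^++\Lambda(x-y)\ge x+6r.$$
The pairs $(x^++t,y^++t)$ are proper, and their boxes have half-sides at most $2r$. So the box at $x^++t$ lies above $A+t$, and the box at $y^++t$ lies below $A'+t$. If $\theta_t>0$ and both new boxes contain vertices, Lemma 4 gives $\theta(x^++t,y^++t)=1$. Thus
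$$\bar p(x^+,y^+)\ge1-\Pr[\theta_t=0]-O(\kappa).\tag{6}$$

The pairs $(x^++t,y^++t)$ and $(\Lambda(x+t),\Lambda(y+t))$ have the same difference vector. Their second points are uniform on boxes with sides $2\tau(1\pm O(\varepsilon))$, whose centres are $O(\varepsilon)=O(\kappa\tau)$ apart. Their laws are therefore at total variation distance $O(\kappa)$. By Lemma 7(2), $\bar p(x^+,y^+)\le\alpha+O(\kappa)$. Combining this with (5) and (6) gives $\alpha(1-\alpha)=O(\kappa)$. ∎

As $\kappa$ is small, every regular pair is either *low*, with $\bar p<1/4$, or *high*, with $\bar p>3/4$. By continuity, a connected set of regular pairs is entirely low or entirely high.

Divide the cube into the *cells* $Q_a=\prod_i((a_i-1)\tau,a_i\tau]$, for $a\in\{1,\dots,k\}^n$. Call a pair *wide* if its size is at least $S$. Suppose $Q_a$ and $Q_b$ both contain calm points. For a coalition $C$, consider the wide pairs $(x,y)\in Q_a\times Q_b$ with $\{i:x_i>y_i\}=C$. They are regular. They also form a convex set, because $\sum_i\log|x_i-y_i|$ is concave once the signs are fixed.

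Put $C$ in $\mathcal W_{a,b}$ if this set is nonempty and its pairs are high. If $Q_a$ or $Q_b$ contains no calm point, let $\mathcal W_{a,b}=\{C:1\in C\}$. These families do not depend on the sampled profile.

**Lemma 9.** *If all graphs in $P$ are transitive, each $\mathcal W_{a,a}$ is a filter. If in addition they are all complete, or all negatively transitive, it is an ultrafilter.*

*Proof.* We may assume that $Q_a$ contains a calm point. Take any profile of linear orders on three objects. Let $H$ consist of the nonreflexive edges whose supporters belong to $\mathcal W_{a,a}$. We claim that, with positive probability, some three vertices realise this profile and induce $H$ in $G$, loops aside.

Realise the profile by three points of $Q_a$ whose values in each coordinate are spaced $\tau/3$ apart. By (1), all six ordered pairs are wide. Translate the points by a uniform $t\in T$. By Lemma 8 and Markov's inequality, with probability at least $1/2$ all six densities $\theta$ are within $O(\kappa)$ of the values 0 or 1 prescribed by $H$.

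Around each translated point, take the cube of half-side $\varepsilon\tau/3$. It lies in each of the boxes at that point and has at least $2^{-n}$ times its volume. With probability $1-O(m^{-2})$, all these cubes and boxes contain $\Theta(m(\varepsilon\tau)^n)$ vertices. When both events hold, choose a random vertex from each cube. The three vertices realise the profile, and they fail to induce $H$ with probability $O(\kappa)<1$. This proves the claim.

Unanimity and groundedness now give $\mathcal N\in\mathcal W_{a,a}$ and $\emptyset\notin\mathcal W_{a,a}$. The rest is the classical argument. Whenever $C_1\cap C_2\subseteq C_3\subseteq C_1\cup C_2$, some profile of linear orders gives the edges $(x,y)$, $(y,z)$, $(x,z)$ the supporters $C_1$, $C_2$, $C_3$. By transitivity, $C_3$ wins if $C_1$ and $C_2$ do. Taking $C_3=C_1\cap C_2$ gives closure under intersections, and taking $C_2=\mathcal N$ gives closure under supersets.

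Completeness makes each coalition or its complement winning. So does negative transitivity, on taking $C_2=\mathcal N\setminus C_1$ and $C_3=\mathcal N$. ∎

### 3.5 Two General Theorems for Stable Rules

It remains to pass from densities to individual edges.

**Theorem 10 (Grading Theorem).** *There is a constant $c$, depending only on $n$ and $f$, such that the following holds. Let $F$ be a unanimous, grounded, $K$-stable rule for an ordinal property $P$, and let $k\ge1$. Then there is a $k$-graded rule $F^*$ such that, with probability at least $1-e^{-\sqrt m}$, a random profile $\boldsymbol E$ admits a set $D^*\subseteq V$ satisfying:*

1. *$|D^*|\le cKm/k$;*
2. *each $w\notin D^*$ has at most $B=c(k\log m)^{3n+2}$ partners $u\notin D^*$ for which $F(\boldsymbol E)$ and $F^*(\boldsymbol E)$ differ on $(u,w)$ or $(w,u)$.*

*If all graphs in $P$ are transitive, the families $\mathcal W_{a,a}$ of $F^*$ are filters. If they are also all complete, or all negatively transitive, these families are ultrafilters.*

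*Proof.* If $k\le cK$ or $B\ge m$, the claim is trivial, with $F^*$ a dictatorship. Otherwise (1) holds, provided $c$ is large enough. Let $F^*$ be given by the families of Section 3.4. The assertions about filters are Lemma 9. From now on, hidden constants may depend on $\kappa$ and $c_0$.

Call $(u,w)$ *misjudged* if $X_u$ and $X_w$ are calm, the pair $(X_u,X_w)$ is wide, and either it is low and $uGw$ holds, or it is high and $uGw$ fails. Let $D^*$ contain each vertex $w$ such that

- (a) $X_w$ is not calm; or
- (b) $X_w\notin Q_{g(w)}$; or
- (c) $(X_u,X_w)$ fails to be wide for more than $kS(\log m)^n$ vertices $u\ne w$; or
- (d) some pair $(u,w)$ is misjudged.

Outside $D^*$, the two rules agree on all wide pairs. As $kS(\log m)^n\le B$, part 2 follows. We now show that each of (a)–(d) contributes $O(Km/k)$ vertices in expectation.

*Case (a).* This is (4).

*Case (b).* For each $i$ and $j$, the sets $\{v:X_{v,i}\le j/k\}$ and $\{v:\operatorname{rank}_i(v)\le jm/k\}$ are nested. Their sizes differ by $O(\sqrt m)$ in expectation. The total is $O(k\sqrt m)$, which is $O(m/k)$ by (1).

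*Case (c).* For $0<s\le1$, the set $\{\delta\in[0,1]^n:\prod_i\delta_i<s\}$ has volume at most $ns+s\log^n(1/s)$. To see this, discard the points with some $\delta_i<s$ and integrate $s/\prod_i\delta_i$ over $[s,1]^n$. Taking $s=S/m$, a vertex has $O(S(\log m)^n)$ non-wide partners in expectation. By Markov's inequality, it satisfies (c) with probability $O(1/k)$.

*Case (d).* Let $\mathcal B$ be the random set of proper pairs $(x,y)$ such that a box of the pair contains no vertex or $|\theta(x,y)-p(x,y)|\ge1/2$. We show that a single misjudged pair places a whole region in $\mathcal B$.

Suppose that $(u,w)$ is misjudged and $uGw$. Put $r_0=\varepsilon|X_u-X_w|$, and take any
$$x\in X_u+[2r_0,3r_0],\qquad y\in X_w-[2r_0,3r_0].$$
Then $(1-6\varepsilon)r_0\le r\le(1+6\varepsilon)r_0$. The segment from $(X_u,X_w)$ to $(x,y)$ consists of regular pairs, so $(x,y)$ is low. Moreover $|X_u-x|\le4r$ and $|X_w-y|\le4r$, so Lemma 7(3) gives $p(x,y)\le1/2$. But $A$ lies above $X_u$ and $A'$ lies below $X_w$. By Lemma 4, $\theta(x,y)=1$ unless a box is empty. Hence $(x,y)\in\mathcal B$.

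If $uGw$ fails, reverse both displacements. The same argument gives $p(x,y)\ge1/2$ and $\theta(x,y)=0$, so again $(x,y)\in\mathcal B$.

In both cases we have found a subset of $\mathcal B$ of measure $\Theta(\omega^2)$ on which $|X_w-y|\le4r$. Let $Z(x,y)$ count the vertices in $[y-4r,y+4r]$. The number of vertices satisfying (d) is then
$$O\left(\iint_{\mathcal B}\frac{Z(x,y)}{\omega^2}\,dx\,dy\right).\tag{7}$$
The variable $Z$ is binomial with mean $O(m\omega)$. When $Z>2\mathbb EZ$, we have $Z\le2(Z-\mathbb EZ)^2/\mathbb EZ$. For a proper pair, Chebyshev's inequality therefore gives
$$\mathbb E[Z\mathbf 1_{\mathcal B}]\le2\,\mathbb EZ\cdot\Pr[(x,y)\in\mathcal B]+2=O\big(m\omega\operatorname{Var}\theta(x,y)+1\big).$$
For fixed $\delta=x-y$, the integral of this over $y$ is $O(K^2)$, by Lemma 6. Proper pairs satisfy $\prod_i|\delta_i|\ge S/(4m)$, and so $1/m\le|\delta_i|\le1$. The expectation of (7) is thus at most
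$$O(K^2k^{2n})\cdot\frac mS\int_{[1/m,1]^n}\frac{d\delta}{\prod_i\delta_i}=O(K^2m/k^2)=O(Km/k).$$

Finally, let $Y$ be the least size of a set satisfying part 2. We have shown that $\mathbb EY=O(Km/k)$. By stability and Fact 2, changing one position changes $Y$ by at most $K+nk\le(n+1)k$. McDiarmid's inequality gives
$$\Pr[Y\ge\mathbb EY+m/k]\le\exp\!\left(-\frac{2m}{(n+1)^2k^4}\right)\le e^{-\sqrt m},$$
since $m\ge c_0k^8$ by (1). ∎

We do not claim that $F^*$ itself preserves $P$. The exceptional edges, however, can be removed by refining the grades, which yields exact oligarchies and dictatorships.

**Theorem 11 (Patchwork Theorem).** *Let $P$ be a set of transitive graphs containing all linear orders. Let $F$ be a unanimous, grounded, $K$-stable rule for $P$, and let $0<\eta<1$. For a random profile $\boldsymbol E$, with probability at least $1-e^{-\sqrt m}$, all but $\eta m$ vertices can be partitioned into*
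$$O\big((K\log m/\eta)^{4n+2}\big)$$
*sets, on each of which $F(\boldsymbol E)$ equals $\bigcap_{i\in C}E_i$ for some nonempty coalition $C$. The hidden constant depends only on $n$ and $f$. If the graphs in $P$ are all complete, or all negatively transitive, each $C$ is a singleton.*

*Proof.* Apply Theorem 10 with $k=\lceil cK/\eta\rceil$. Colour $V\setminus D^*$ greedily with at most $B+1$ colours, so that the two rules agree on any two vertices of the same colour. Split the colour classes by grade vector. This gives at most $k^n(B+1)$ sets. On a set with grade vector $a$, the winning coalitions are the supersets of the least member $C$ of $\mathcal W_{a,a}$. Loops are settled by unanimity or groundedness. ∎

In particular, a unanimous, grounded, $K$-stable rule for linear orders almost always copies some agent's ranking of $\Omega(m/(K\log m)^{4n+2})$ alternatives without a single change.

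## 4 Anonymous Rules

A patchwork may favour different agents in different places. This section bounds the cost of treating all agents alike at every profile. Hidden constants depend only on $n$.

### 4.1 A Limitative Result

**Theorem 12.** *Let $P$ be a set of complete transitive graphs containing all linear orders. Every anonymous, unanimous, grounded, $K$-stable rule for $P$ has $K=\Omega(m^{1/3})$.*

*Proof.* Put $\ell=\lfloor m/n\rfloor$ and $q=\lfloor\ell/(20nK)\rfloor$. If $q=0$, then $K=\Omega(m)$, so assume $q\ge1$.

Arrange the vertices uniformly at random into $n$ lists of length $\ell$ and a list of leftovers. Agent $i$ ranks the lists $i,i+1,\dots,i-1$ from top to bottom, with indices modulo $n$, followed by the leftovers. All agents respect the order within each list. Write $a_1,\dots,a_\ell$ and $b_1,\dots,b_\ell$ for the first two lists, and $\succ$ for the strict part of the output. Unanimity and groundedness give $a_j\succ a_{j+1}$ and $b_j\succ b_{j+1}$ for $j<\ell$.

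Let $s_j$ be $1$ if $a_j\succ b_j$, $-1$ if $b_j\succ a_j$, and $0$ otherwise. Cut $\{1,\dots,\ell\}$ into $O(K)$ intervals $J$ of length at most $q$. Let $Z$ be the vector with entries $Z_J=\sum_{j\in J}s_j$.

*The mean of $Z$ is small.* Renumbering the lists cyclically only permutes the agents. So the $n$ events "entry $j$ of list $i$ is strictly above entry $j$ of list $i+1$" are equally likely. They cannot all hold, so each has probability at most $1-1/n$. The same is true with "below". Hence $|\mathbb Es_j|\le1-1/n$ and
$$\|\mathbb EZ\|_1\le(1-1/n)\ell.\tag{8}$$

*The vector $Z$ is usually large.* With indices modulo $\ell$, put
$$\alpha(d)=\mathbb E|\{j:a_j\succ b_{j+d}\}|,\qquad\beta(d)=\mathbb E|\{j:b_{j+d}\succ a_j\}|.$$
Moving $b_1$ to the end of its list preserves the distribution and changes the profile at one vertex. The pairs counted are disjoint, so at most $K$ of their comparisons change. Thus $|\alpha(d+1)-\alpha(d)|\le K$, and likewise for $\beta$.

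For $j<\ell$, either $b_j\succ a_j$ or $a_j\succ b_{j+1}$. Hence $\alpha(1)+\beta(0)\ge\ell-1$, and so $\alpha(-2q)+\beta(2q)\ge\ell-6qK$.

Call an index $j$ with $q<j\le\ell-q$ *clear* if $a_{j+q}\succ b_{j-q}$ or $b_{j+q}\succ a_{j-q}$. In the first case $s_{j'}=1$ whenever $|j'-j|\le q$. In the second, $s_{j'}=-1$ for all these $j'$. The cases are exclusive, so the expected number of clear indices is at least $\ell-6qK-4q\ge\ell-10qK$. An interval containing a clear index has $|Z_J|=|J|$. Therefore
$$\mathbb E\|Z\|_1\ge(1-1/(2n))\ell.\tag{9}$$

*The vector $Z$ is concentrated.* We use the martingale argument of Maurey (1979). By Lemma 1, exchanging two vertices changes at most $2K$ of the $s_j$, and so moves $Z$ by at most $4K$ in Euclidean norm. Reveal the arrangement one entry at a time. The completions of any two choices for the next entry are matched by an exchange of two vertices. The martingale increments thus have norm at most $4K$. They are orthogonal, so $\mathbb E\|Z-\mathbb EZ\|_2^2\le16K^2m$.

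As $Z$ has $O(K)$ entries, (8), (9) and the Cauchy–Schwarz inequality give
$$\ell/(2n)\le\mathbb E\|Z-\mathbb EZ\|_1=O(K^{3/2}\sqrt m).$$
Hence $K=\Omega(m^{1/3})$. ∎

### 4.2 A Possibility Result

The linear cost seen in Example 1 is avoidable. We round the Borda scores so that most of them do not change when ranks shift by one. The anchors below are the ruling set of Awerbuch et al. (1989). Using locally determined markers to absorb edits is familiar from Mehlhorn et al. (1997).

**Theorem 13.** *There is an anonymous, unanimous and grounded rule for linear orders that is $O(\sqrt{m\log m})$-stable.*

*Proof.* Write names with $h=\lceil\log_2m\rceil$ bits, and put $b=\lceil\sqrt{m/h}\,\rceil$. We first define scores for a single linear order, measuring distances by rank.

Start with all vertices active. In round $j=1,\dots,h$, deactivate each vertex whose $j$th bit is 1 and which is at distance less than $2b$ from an active vertex whose $j$th bit is 0. Call the survivors *anchors*. Any two names differ in some bit, so anchors are at least $2b$ apart. By induction on the rounds, every vertex is at distance less than $2bh$ from an anchor. Also, whether a vertex is an anchor depends only on the sequence of names within distance $2bh$ of it.

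Let $\Phi$ equal $j$ at the $j$th anchor from the bottom. Interpolate linearly between anchors, and use slope $1/(2b)$ beyond the first and last. The increments of $\Phi$ lie in $(0,1/(2b)]$. The value $\Phi(v)\bmod1$ is determined by the anchors within distance $4bh$ of $v$, and hence by the sequence of names within distance $6bh$. Put
$$\Psi(v)=\operatorname{rank}(v)/b-\Phi(v),\qquad\operatorname{score}(v)=\Phi(v)+\lceil\Psi(v)\rceil.$$
The increments of $\Psi$ lie in $[1/(2b),1/b)$, so scores increase strictly with rank. The score of $v$ is the least number that is at least $\operatorname{rank}(v)/b$ and congruent to $\Phi(v)$ modulo 1.

Now move one vertex. All but $O(bh)$ vertices keep their sequence of names within distance $6bh$, and so keep $\Phi\bmod1$. Their ranks change by at most one. The score of such a vertex can therefore change only if $\Psi(v)$ was within $1/b$ of an integer. There are $O(m/b)$ relevant integers, each accounting for at most five vertices. In total, $O(bh+m/b)=O(\sqrt{m\log m})$ scores change.

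Rank the vertices by the sum of their $n$ scores, breaking ties by name. This rule is anonymous. It is unanimous and grounded because scores increase strictly with rank. Vertices whose scores do not change keep their relative order. ∎

## 5 Applications in Artificial Intelligence

Under IIE, the applications considered by Endriss and Grandi all follow from the same two theorems. Stability reveals differences between them.

### 5.1 Incomplete Preferences and Plausibility Orders

Theorem 11 applies to rules for preorders, which are patchworks of oligarchies on almost all profiles of linear orders. For negatively transitive preorders, as used in belief merging, it gives patchworks of dictatorships.

Under IIE, merely requiring a greatest element also turns an oligarchy into a dictatorship (Pini et al., 2009; Endriss and Grandi, 2017). That step does not survive even a constant number of displaced vertices.

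**Example 2 (Greatest elements).** Let $P$ consist of the partial orders with a greatest element. Among the agents' greatest elements, let $t$ have the least name. Return $\bigcap_iE_i$ together with all edges leaving $t$. No other vertex has an edge to $t$ in the intersection, so the output is in $P$. The rule is anonymous, unanimous and grounded. It is 3-stable, since a change at $v$ affects only $v$ and the old and new $t$.

### 5.2 Ties and Consensus Clustering

When agents may declare vertices equivalent, a much simpler argument tolerates even linear $K$. Partition $V$ into at least three *blocks*, each with at least $K$ vertices. In a *block profile*, every agent accepts all edges within each block. If a rule is unanimous and its outputs are transitive, it treats the members of a block alike on such profiles. It thus induces a rule on the blocks.

**Proposition 14.** *Let $F$ be unanimous, grounded and $K$-stable. If $F$ is a rule for weak orders, some agent dictates all strict preferences she holds between blocks in block profiles. If $F$ is a rule for equivalence relations, the induced rule on blocks is an oligarchy.*

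*Proof.* Take a block profile, two blocks $U$ and $W$, and a vertex $u\in U$. One at a time, turn each vertex outside $U\cup W$ into a copy of $u$ in every agent's graph. This preserves weak orders and equivalence relations.

Each step leaves some vertex of $U$ and some vertex of $W$ unaffected. By unanimity and transitivity, these two vertices determine the collective relation between $U$ and $W$, which therefore never changes. The final profile depends only on the original profile restricted to $U\cup W$. So the induced rule decides each pair of blocks from the opinions on that pair alone.

On at least three objects, such a rule, being unanimous and grounded, has a dictator for weak orders (Arrow, 1963) and is an oligarchy for equivalence relations (Fishburn and Rubinstein, 1986). ∎

Hence an anonymous, unanimous and grounded rule needs $K>m/3$ for weak orders. For linear orders $K=O(\sqrt{m\log m})$ suffices, and for partial orders with a greatest element $K=3$ does.

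## 6 Conclusion

We have replaced independence by a bound on the number of vertices that one vertex can displace. For ordinal properties and almost all profiles of linear orders, allowing $K$ displacements gives a unanimous and grounded rule the use of $O(K)$ grades and, up to the exceptions in Theorem 10, nothing more. With transitive outputs, oligarchies and dictators reappear within the grades.

Several questions remain open. We have not determined the exponent between $1/3$ and $1/2$ for anonymous aggregation of linear orders. The Grading Theorem does not cover every profile, and we have not optimised its dependence on $n$. Finally, our proof needs ordinal properties, and it would be valuable to know which other contagious properties admit a similar description.
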